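\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\N}{\mathcal N}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\J}{\mathfrak J}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}

\title{Dying ReLU and Asymmetric Initialization:\\ Sharp Thresholds and a Minimax Remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomly initialized ReLU network is born dead if it is constant on the training data. With symmetric weights and width $N$, this is unlikely up to depth of order $2^N$. Lu, Shin, Su and Karniadakis proposed a randomized asymmetric initialization (RAI) to go beyond this depth. We prove that RAI leaves the base $2$ unchanged: for every variance and every bounded atomless law of the asymmetric entry, its safe depth is $2^{N+o(N)}$. For the published parameters, the gain over $2^N$ is $\exp((c_*+o(1))N^{2/3}(\log N)^{1/3})$, and we identify $c_*$. More generally, we show that randomly placed positive entries raise the base if and only if they are sub-Gaussian at scale $N^{-1/2}$. We then use the minimax theorem to remove the dependence on depth altogether. Replacing a square He matrix $W$ by $-W^T$ whenever its game value is negative gives a layer that never maps a nonzero nonnegative vector to zero. This is the closest law to the He initialization with that property.
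\end{abstract}

\section{Introduction}\label{sec:intro}

A rectified linear unit (ReLU) that is inactive on all the training data receives no gradient. If an entire hidden layer is in this state, the network is a constant function and gradient-based training cannot recover it. Standard initializations \cite{glorot,he} are designed to control the size of the signal, and they do not exclude this event.

Lu, Shin, Su and Karniadakis \cite{lu} call such a network \emph{born dead} (BD). They proved that at fixed width $N$ the born dead probability (BDP) tends to one with the depth $L$. For symmetric weights they bounded it by $1-(1-2^{-N})^{L-1}$, so depths well below $2^N$ are safe. To enlarge the safe region they proposed the randomized asymmetric initialization (RAI), in which one randomly chosen parameter of each neuron is positive. They showed that for RAI the number $2$ in the bound can be replaced by some $\gamma>2$, and they observed a much larger safe region in simulations. Their $\gamma$, however, depends on $N$, $L$ and the data, and it is not estimated.

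Later work has refined the symmetric case \cite{rister}, related dead neurons to trainability \cite{shin}, and derived failures of stochastic gradient descent \cite{cheridito}. RAI has been combined with anticorrelated weights and studied in the mean-field approximation \cite{singh}. For leaky ReLU networks, the right weight scale at fixed width is determined in \cite{kogler}. Death can be avoided by flipping signs according to the training data \cite{rister}, or by using structured matrices, such as mirrored or identity-like ones \cite{balduzzi,lee}. The laws of these structured matrices are singular with respect to the He initialization.

To our knowledge, two questions behind \cite{lu} have remained open. How much depth does asymmetry buy? How little must the He initialization be changed so that a layer cannot kill any input? We answer them as follows.

\begin{enumerate}
\item In a family that contains RAI, its multi-index versions and Gaussian weights with positive mean, the base exceeds $2$ exactly when the asymmetric entries are sub-Gaussian at scale $N^{-1/2}$ (Theorem~\ref{thm:tail}). RAI fails this test. Its positive mass must be spread over at least order $\sqrt{N/\log N}$ entries per neuron before the base changes.
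\item For the published RAI, the logarithm of the safe depth is
\[
N\log2+(c_*+o(1))N^{2/3}(\log N)^{1/3},
\]
where $c_*$ is given by a one-dimensional distributional equation (Theorem~\ref{thm:rai}).
\item One binary decision per layer, made without looking at the data, gives a BDP that does not depend on the depth. It is zero when the nonzero training inputs surround the origin. The resulting layer law is optimal in total variation and in relative entropy (Theorem~\ref{thm:minimax}).
\end{enumerate}

The first two results come from rare layers, which a second moment analysis does not detect. In a typical RAI layer, every neuron receives a positive shift comparable to its Gaussian fluctuation, and this suggests a base larger than $2$. Occasionally, though, $k$ neurons place their positive entry on the same large coordinate. This has probability about $e^{-k\log k}$. It multiplies the norm of the layer by about $\sqrt k$ and leaves most coordinates at their usual size. In the next layer the Gaussian fluctuation overwhelms the shift, and all neurons are inactive with probability $2^{-N}e^{-O(N/\sqrt k)}$. The best choice of $k$ produces the exponent $2/3$. Thus the large positive entries of RAI also create the layers at which it fails.

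Section~\ref{sec:setup} fixes the notation. The thresholds are stated in Section~\ref{sec:threshold} and the new initialization in Section~\ref{sec:minimax}. Section~\ref{sec:examples} contains examples and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Mathematical setup}\label{sec:setup}

Let $\phi(z)=\max\{z,0\}$, applied coordinatewise. We consider networks
\[
\N^1(x)=W^1x+b^1,\qquad \N^\ell(x)=W^\ell\phi(\N^{\ell-1}(x))+b^\ell,\quad 2\le\ell\le L,
\]
whose $L-1$ hidden layers have width $N$. Put $n=N+1$ and
\[
h^\ell(x)=\phi(\N^\ell(x)),\qquad H^\ell(x)=(h^\ell(x),1)\in\R_+^n .
\]
The training inputs form a fixed set $\D\subset\R^{d_{\rm in}}$ of $m\ge2$ distinct points. We write $\|\cdot\|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. Logarithms are natural. The \emph{He initialization} of a layer uses zero biases and independent centered Gaussian weights with variance $2$ divided by the fan-in.

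Let $\J_L$ be the event that $\N^L$ is constant on $\D$. Suppose that the layers are independent and that every row $w$ of every weight matrix satisfies $P(w\cdot v=0)=0$ for each $v\ne0$. Then, as observed in \cite[Appendix A]{lu},
\begin{equation}\label{eq:dead}
\J_L=\{h^\ell\equiv0\text{ on }\D\text{ for some }\ell<L\}\qquad\text{up to a null set}.
\end{equation}
Indeed, suppose that the input of a layer is not constant on $\D$ and that one of its neurons is active at some $x\in\D$. Almost surely that neuron takes a different value at another point of $\D$. Induction over the layers gives \eqref{eq:dead}.

For $0<\delta<1$, the \emph{safe depth} is
\[
L_\delta(N)=\sup\{L:\ P(\J_L)\le\delta\}.
\]

We study the following family of \emph{asymmetric initializations}. The first layer is He initialized. For $\ell\ge2$, the rows of $[W^\ell,b^\ell]$ are independent copies of
\begin{equation}\label{eq:row}
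V=A+\frac{\sigma}{\sqrt N}\,\Pi G\in\R^n,\qquad A_i=X_i1_{\{i\in I\}}.
\end{equation}
Here $\sigma>0$ is fixed, $G$ is a standard Gaussian vector, $I$ is a uniformly random subset of $\{1,\dots,n\}$ of size $r=r_N$, and the $X_i$ have a common law $\mathrm P_N$ on $[0,\infty)$. All of these are independent. There are two types.
\begin{itemize}
\item In the \emph{additive} type, $\Pi$ is the identity.
\item In the \emph{replacing} type, $\Pi$ sets the coordinates in $I$ to zero. We then assume that $r=o(N)$ and that $\mathrm P_N$ has no atoms.
\end{itemize}
In both types we assume that, for some constant $K$,
\begin{equation}\label{eq:normal}
X_i\le K,\qquad K^{-1}\le r\,\E X_i\le K.
\end{equation}
The second condition says that the mean of a row sum is of order one. Identity \eqref{eq:dead} holds throughout this family. RAI is the replacing type with $r=1$ and a fixed law $\mathrm P_N=\mathrm P$. The choice made in \cite{lu} is $\mathrm P=\mathrm{Beta}(2,1)$ and $\sigma\approx0.6007$.

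\section{Dying probability thresholds for asymmetric initialization}\label{sec:threshold}

Whether the base exceeds $2$ is decided by the sub-Gaussian norm of one rescaled asymmetric entry,
\[
\kappa_N=\inf\{s>0:\ \E\exp(NA_1^2/s^2)\le2\}.
\]

\begin{theorem}\label{thm:tail}
Consider an asymmetric initialization \eqref{eq:row}--\eqref{eq:normal}, and fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\kappa_N\to\infty$, then $L_\delta(N)=2^{N+o(N)}$.
\item[(ii)] If $\sup_N\kappa_N<\infty$, there is $\gamma>2$, independent of $N$, $\delta$ and $\D$, such that $L_\delta(N)\ge\gamma^N$ for all large $N$.
\end{enumerate}
Both statements also hold along subsequences. Hence $\liminf_N L_\delta(N)^{1/N}>2$ if and only if $\kappa_N$ is bounded.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

The possibility of choosing several indices per neuron is mentioned in \cite{lu}. Theorem~\ref{thm:tail} tells how many are needed.

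\begin{corollary}\label{cor:multi}
Fix $\sigma>0$ and an atomless law $\mathrm P$ with bounded support in $[0,\infty)$. Replace $r=o(N)$ entries of each row by independent copies of $X/r$, where $X\sim\mathrm P$.
\begin{enumerate}
\item[(i)] If $r=o(\sqrt{N/\log N})$, then $L_\delta(N)=2^{N+o(N)}$. This includes RAI.
\item[(ii)] If $r\ge c\sqrt{N/\log N}$ for some $c>0$, then $L_\delta(N)\ge\gamma^N$ for some $\gamma>2$ and all large $N$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have
\[
\E\exp(NA_1^2/s^2)=1+\frac rn\Big(\E\exp\frac{NX^2}{r^2s^2}-1\Big).
\]
In case (i), the expectation on the right grows faster than any power of $N$ for each fixed $s$, so $\kappa_N\to\infty$. In case (ii), choose $s$ so large that this expectation is at most $N^{1/4}$. The right side is then at most $2$ when $r\le N^{3/4}$. When $r>N^{3/4}$, the expectation is $1+o(1)$.
\end{proof}

This does not contradict the bound of \cite{lu}, where $\gamma$ may depend on $N$. It shows that any $\gamma>2$ for which that bound holds at all depths tends to $2$ as $N\to\infty$.

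We next determine what RAI does gain. Let $X\sim\mathrm P$, let $\mu_i=\E X^i$, and let $M$ be the largest point of the support of $\mathrm P$. Assume that
\begin{equation}\label{eq:theta}
M\le1,\qquad \theta:=\sigma^2+\mu_2<1.
\end{equation}
The published parameters have $M=1$ and $\theta\approx0.861$. For a law $\nu$ on $[0,\infty)$ with finite second moment, define
\begin{equation}\label{eq:T}
\T\nu=\text{law of }\ \phi\big(XU+\sigma\sqrt{1+\E U^2}\,Z\big),
\end{equation}
where $U\sim\nu$, $X$ and a standard normal $Z$ are independent. This is a self-consistent form of the multiplicative Lindley recursion \cite{boxma}. Using the same $X$ and $Z$ for two laws shows that $\T$ contracts the quadratic Wasserstein distance $\mathcal W_2$ by the factor $\sqrt\theta$. So $\T$ has a unique fixed point $\nu_*$. Let $u_*>0$ be its mean.

\begin{theorem}\label{thm:rai}
Consider RAI under \eqref{eq:theta}, and put
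\[
\omega_N=N^{2/3}(\log N)^{1/3},\qquad c_*=\Big(\frac{3\mu_1u_*}{\sqrt\pi\,\sigma M}\Big)^{2/3}.
\]
For fixed $\alpha$ and $L=\lceil2^Ne^{\alpha\omega_N}\rceil$,
\[
\lim_{N\to\infty}P(\J_L)=\begin{cases}0,&\alpha<c_*,\\ 1,&\alpha>c_*.\end{cases}
\]
Consequently $\log L_\delta(N)=N\log2+(c_*+o(1))\omega_N$ for every $\delta\in(0,1)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rai}.
\end{proof}

The constant $c_*$ does not depend on the training set or on the input dimension. The proof shows that the event described in the introduction is, to this order, the most likely way to die. No other sequence of atypical layers does better.

\section{Minimax initialization}\label{sec:minimax}

Even in case (ii) of Theorem~\ref{thm:tail}, the guarantee concerns a finite depth. We now keep the layers independent but allow the neurons of one layer to depend on each other.

\subsection{Proposed initialization}

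Call a matrix $W\in\R^{N\times N}$ \emph{safe} if $\phi(Wh)\ne0$ for every nonzero $h\in\R_+^N$. Let $\Delta$ be the probability simplex in $\R^N$, and let
\[
\val(W)=\min_{h\in\Delta}\max_{y\in\Delta}y^TWh
\]
be the value of the zero-sum game with payoff matrix $W$. Then $W$ is safe exactly when $\val(W)>0$.

The \emph{minimax initialization} uses the He initialization in the first and last layers. For $2\le\ell\le L-1$ it sets $b^\ell=0$ and proceeds as follows.
\begin{enumerate}
\item Draw a He matrix $W$ and compute $\val(W)$ by linear programming.
\item Set $W^\ell=W$ if $\val(W)>0$, and $W^\ell=-W^T$ otherwise.
\end{enumerate}
The sign of the value of a random game was studied by Cover \cite{cover}, and the fact that it is positive with probability $1/2$ in the square case is classical. Our contribution here is its use for ReLU layers.

\begin{theorem}\label{thm:minimax}
For every width $N\ge1$ and depth $L\ge2$, the minimax initialization has the following properties.
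\begin{enumerate}
\item[(i)] Almost surely, every $x\in\R^{d_{\rm in}}$ with $h^1(x)\ne0$ satisfies $h^\ell(x)\ne0$ for all $\ell<L$.
\item[(ii)] $P(\J_L)=P(h^1\equiv0\text{ on }\D)\le2^{-N}$. If the origin lies in the convex hull of $\D\setminus\{0\}$, then $P(\J_L)=0$.
\item[(iii)] Let $Q_0$ be the law of an $N\times N$ He matrix, and let $Q_*$ be the law produced by steps 1--2. Then $Q_*$ is $Q_0$ conditioned on safety, and $dQ_*/dQ_0\le2$. Every law $Q$ concentrated on safe matrices satisfies
\[
d_{\rm TV}(Q,Q_0)\ge\tfrac12=d_{\rm TV}(Q_*,Q_0),\qquad
\mathrm{KL}(Q\|Q_0)\ge\log2=\mathrm{KL}(Q_*\|Q_0).
\]
Only $Q_*$ attains the second bound.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

\subsection{Second moment analysis}

Step 2 leaves the singular values of $W$ unchanged. By (iii), an estimate that fails for a He layer with probability $\eps$ fails for a minimax layer with probability at most $2\eps$. The length map is also close to that of He. For a unit vector $h$, the variable $\|\phi(Wh)\|^2$ has mean $1$ and variance $5/N$ under $Q_0$. Since $|dQ_*/dQ_0-1|=1$, the Cauchy--Schwarz inequality gives
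\[
\big|\E_{Q_*}\|\phi(Wh)\|^2-1\big|\le\sqrt{5/N}.
\]
This error can accumulate over many layers. Positive rescaling preserves safety, so the layers may afterwards be normalized as in \cite{mishkin}.

\subsection{Dying after training}

A network that is born alive may still be constant after training \cite{lu}. For monotone optimizers this can also be excluded, by a change in the last layer.

\begin{corollary}\label{cor:train}
Consider the mean squared loss on data $(x_i,y_i)_{i\le m}$ with scalar labels of mean $\bar y$. Assume that the origin lies in the convex hull of the $x_i$, and that
\begin{equation}\label{eq:generic}
\sum_{i\in S}(y_i-\bar y)x_i\ne0\qquad\text{for every nonempty }S\subset\{1,\dots,m\}.
\end{equation}
Use the minimax initialization in the hidden layers, and set $W^L=0$ and $b^L=\bar y$. At every width and depth, the initial loss equals the least loss of a constant function, and its gradient is almost surely nonzero.

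In particular, a sufficiently short gradient step brings the loss strictly below that of every constant. If later steps never increase the loss, then no later iterate, and no limit of the later network functions, is constant on $\D$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

\section{Examples}\label{sec:examples}

The following examples are consequences of the theorems. We report no new simulations.

\paragraph{The published RAI.}
Here $\mu_1=2/3$ and $M=1$. The inequality $\E\phi(a+sZ)\ge a/2+s/\sqrt{2\pi}$ and the fixed point equation give $u_*\ge3\sigma/(2\sqrt{2\pi})$, so $c_*>0.76$. At $N=10$ we have $N\log2\approx6.9$ and $\omega_N\approx6.1$. The two terms in Theorem~\ref{thm:rai} are therefore comparable at small widths. Although the theorem is asymptotic, this suggests why simulations at such widths resemble a larger base.

\paragraph{Increasing weights can shorten the safe depth.}
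Take the additive type with $r=n$ and $X_i=1/N$. The parameters are then independent Gaussians with a small positive mean. Since $\kappa_N\to0$, the safe depth is at least $\gamma^N$ with $\gamma>2$. Now increase each parameter by $1$, independently with probability $1/N$. Condition \eqref{eq:normal} still holds, but $\kappa_N\to\infty$. The safe depth falls to $2^{N+o(N)}$, although no parameter has decreased.

\paragraph{The absolute value.}
For the target $|x|$ and a network of width $2$ and depth $10$, the BDP reported in \cite{lu} is about $88\%$ with the He initialization and $22\%$ with RAI. With the minimax initialization it is zero at every depth, provided that the training inputs have both signs. For $m\ge2$ independent inputs with a density, \eqref{eq:generic} holds almost surely. Indeed, on each orthant the sum is a polynomial in which $x_i^2$ has coefficient $\pm(1-1/m)$ for $i\in S$. Hence Corollary~\ref{cor:train} applies as well.

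\section{Conclusion}\label{sec:conclusion}

We have determined when randomly placed positive entries improve the exponential safe depth of a ReLU network. Their tails must be sub-Gaussian at scale $N^{-1/2}$. RAI violates this condition and gains only a subexponential factor, whose exponent and leading constant we have computed for the published parameters. Conditioning each He layer on an event of probability $1/2$, on the other hand, removes the dependence of the BDP on the depth.

These results concern the survival of the network, and they do not guarantee fast or accurate training. Corollary~\ref{cor:train} does not cover stochastic optimizers, which may increase the loss. We have not determined the second-order term for RAI outside \eqref{eq:theta}.

\appendix

\section{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

The letters $c$ and $C$ denote positive constants that may change from line to line. All constants and all $o(1)$ terms are uniform in the activations of the layer on which we condition.

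By \eqref{eq:normal}, $\E A_i\le K/n$ and $\E A_i^2\le K^2/n$. Also $\E A_iA_j\le K^2/n^2$ for $i\ne j$. Hence, for all $v\in\R^n$,
\begin{equation}\label{eq:second}
\E(A\cdot v)^2\le\frac{2K^2}{n}\|v\|^2,\qquad \E(V\cdot v)^2\le\frac CN\|v\|^2.
\end{equation}
For $H\in\R_+^n$ with $H_n=1$, put $p(H)=P(V\cdot H\le0)$. Conditioning on $I$ and $A$ gives
\begin{equation}\label{eq:p}
p(H)\le\E\,\Phi\Big(-\frac{\sqrt N\,A\cdot H}{\sigma\|H\|}\Big)\le\frac12.
\end{equation}
This includes the case $\Pi H=0$, since then $n\in I$ and $A\cdot H>0$ almost surely. Fix a nonzero $x_0\in\D$. By \eqref{eq:dead},
\begin{equation}\label{eq:union}
P(\J_L)\le2^{-N}+\sum_{\ell=1}^{L-2}\E\big[p(H^\ell(x_0))^N\big].
\end{equation}
In particular $P(\J_L)\le(L-1)2^{-N}$, which gives the lower bound in (i).

\begin{proof}[Proof of the upper bound in (i)]
We show that, from any state, the third following layer vanishes on $\D$ with probability at least $2^{-N}e^{-o(N)}$. Applying this to consecutive blocks of three layers proves the claim.

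Put $\beta=9/\kappa_N^2\to0$. There is $\tau\ge\beta^{-1/2}$ such that
\begin{equation}\label{eq:heavy}
P(\sqrt NA_1\ge\tau)\ge e^{-\beta\tau^2}.
\end{equation}
Otherwise $\beta NA_1^2$ would be stochastically dominated by one plus a standard exponential variable. This would give $\E e^{\beta NA_1^2/4}\le\frac43e^{1/4}<2$, and so $\kappa_N\le2\beta^{-1/2}=\frac23\kappa_N$, a contradiction. By \eqref{eq:normal} and \eqref{eq:heavy}, $\tau\le K\sqrt N$. Set
\[
\eps=\beta^{1/8},\qquad k=\lceil N\eps^{-4}\tau^{-2}\rceil.
\]
Then
\begin{equation}\label{eq:k}
k\le N\eps^4+1=o(N),\qquad k\beta\tau^2\le N\eps^4+\beta K^2N=o(N).
\end{equation}
Let $H(x)$ be the current state, and let $H'(x)$ and $H''(x)$ be the next two.

\emph{First layer: one large neuron.} With probability at least $1/2$, the mask of the first neuron satisfies $\|\Pi H(x)\|\ge\|H(x)\|/2$ for all $x\in\D$. In the replacing type this follows from Markov's inequality and $r=o(N)$. Given the mask, the $m$ Gaussian variables $G\cdot\Pi H(x)$ have nonnegative correlations. By Slepian's inequality \cite{slepian}, the probability that they all exceed given thresholds is at least the product of the individual probabilities. Since $A\cdot H(x)\ge0$, we obtain
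\[
P\big(H'_1(x)\ge\eps\|H(x)\|\text{ for all }x\in\D\big)\ge\tfrac12\Phi(-2\eps\sqrt N/\sigma)^m=e^{-o(N)}.
\]
Independently, by \eqref{eq:second} and $\|H(x)\|\ge1$, the other coordinates of $H'(x)$ have norm at most $C\|H(x)\|$ for all $x\in\D$ with probability at least $1/2$. When both events occur,
\begin{equation}\label{eq:spike}
\|H'(x)\|\le C\eps^{-1}H_1'(x)\qquad\text{for all }x\in\D.
\end{equation}

\emph{Second layer: $k$ copies of that neuron.} Condition on $A_{j1}\ge\tau/\sqrt N$ in the rows $j=1,\dots,k$. By \eqref{eq:heavy} and \eqref{eq:k}, this event has probability at least $e^{-o(N)}$. Put $a_j=A_{j1}$ for $j\le k$ and $a_j=0$ for $k<j\le N$, so that $\|a\|\ge\eps^{-2}$. Write the vector of preactivations as $H_1'(x)a+w(x)$.

In each conditioned row the other $r-1$ indices are uniform among the remaining $N$ coordinates. The calculation behind \eqref{eq:second} therefore gives $\E\|w(x)\|^2\le C\|H'(x)\|^2$. With conditional probability at least $1/2$, we have $\|w(x)\|\le C\|H'(x)\|$ for all $x\in\D$. Since $a\ge0$ and $\phi$ is $1$-Lipschitz, \eqref{eq:spike} then yields
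\[
H''(x)=H_1'(x)\|a\|\,(e+d_x),\qquad e=\frac{(a,0)}{\|a\|},\qquad \|d_x\|\le C\eps .
\]

\emph{Third layer: death.} The unit vector $e$ has $k$ nonzero coordinates and does not depend on $x$. For a new row,
\[
\E\sqrt N\,A\cdot e\le K\sqrt{k/N},\qquad \E\big(G\cdot(e-\Pi e)\big)^2=o(1),\qquad N\,\E(V\cdot d_x)^2\le C\eps^2.
\]
Thus $\max_{x\in\D}|\sqrt N\,V\cdot(e+d_x)-\sigma G\cdot e|\to0$ in probability. Each neuron is therefore negative on all of $\D$ with probability $1/2-o(1)$. The $N$ neurons are independent, so the layer vanishes with probability $2^{-N}e^{-o(N)}$. Multiplying the probabilities for the three layers completes the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $v\ge0$ be a unit vector and let $\lambda\ge0$. Put $y_i=\E e^{\lambda\sqrt Nv_iX_i}-1\ge0$. Expanding the product and using $P(S\subset I)\le(r/n)^{|S|}$, we get
\[
\E e^{\lambda\sqrt NA\cdot v}=\E\prod_i(1+1_{\{i\in I\}}y_i)\le\prod_i\Big(1+\frac rny_i\Big)=\prod_i\E e^{\lambda v_i\sqrt NA_i}\le e^{K\lambda+C\lambda^2}.
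\]
The last step uses the bound $\E e^{s(Y-\E Y)}\le e^{C\kappa^2s^2}$ for a variable $Y$ of sub-Gaussian norm $\kappa$ \cite[Chapter 2]{vershynin}. Since $A\cdot v\ge0$, the variable $\sqrt NA\cdot v$ has bounded sub-Gaussian norm. So does $\sqrt NV\cdot v$, that is, $\E e^{cN(V\cdot v)^2}\le2$.

Let $H'$ be the state that follows $H$ at the input $x_0$. The exponential Markov inequality gives $\|H'\|\le C\|H\|$ with probability at least $1-e^{-N}$. Each neuron independently satisfies $\sqrt NH_j'\ge\sigma\|H\|/2$ with probability at least $\Phi(-1)/2$. By Hoeffding's inequality, $\|H'\|_1\ge c\sqrt N\|H\|$ with probability at least $1-e^{-cN}$.

Suppose that both events occur. For a new row, the nonnegative variable $Y=\sqrt NA\cdot H'/\|H'\|$ satisfies $\E Y\ge c$ by \eqref{eq:normal} and $\E Y^2\le C$ by \eqref{eq:second}. The Paley--Zygmund inequality and \eqref{eq:p} give $p(H')\le1/2-c$. Since $p\le1/2$ always, we conclude that $\E[p(H')^N]\le2^{-N}e^{-cN}$ for large $N$. By \eqref{eq:union},
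\[
P(\J_L)\le2\cdot2^{-N}+L\,2^{-N}e^{-cN}.
\]
This proves (ii) with $\gamma=2e^{c/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rai}}\label{app:rai}

We first follow a single input. Number the layers from an arbitrary starting state $H^0$, and put $R_s=\|H^s\|\ge1$. Given layer $s$, the next preactivations can be written as
\begin{equation}\label{eq:step}
X_jH^s_{i_j}+\frac{\sigma}{\sqrt N}\sqrt{R_s^2-(H^s_{i_j})^2}\;Z_j,\qquad 1\le j\le N.
\end{equation}
Here $i_j$ is uniform on $\{1,\dots,n\}$, $X_j\sim\mathrm P$ and $Z_j$ is standard normal, all independently. We say that neuron $j$ \emph{chooses} coordinate $i_j$. For $u>0$ put
\[
\Lambda(u)=\sqrt{\frac2\pi}\,\frac{\mu_1u}{\sigma M},\qquad \alpha(u)=\Big(\frac92\Lambda(u)^2\Big)^{1/3},\qquad \lambda=\frac23\log N.
\]
Then $\alpha(u_*)=c_*$, and
\begin{equation}\label{eq:opt}
\min_{y>0}\Big\{\lambda y+\frac{\Lambda(u)N}{\sqrt y}\Big\}=\alpha(u)\,\omega_N,\qquad\text{attained at }\ y=\Big(\frac{\Lambda(u)N}{2\lambda}\Big)^{2/3}.
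\end{equation}

\begin{lemma}\label{lem:survive}
For every $u\in(0,u_*)$ there is an integer $t$ such that, uniformly in $H^0$,
\[
\E\big[p(H^{t+1})^N\big]\le2^{-N}\exp\big(-(\alpha(u)-o(1))\omega_N\big).
\]
\end{lemma}

\begin{proof}
Let $\delta_0$ be the point mass at zero. Let $u_s$ be the mean of $\T^s\delta_0$, and let $\rho_s^2$ be one plus its second moment. Since $u_s\to u_*$, we can fix $t$ with $u_{t+1}>u$. Constants may depend on $t$.

\emph{Step 1: a comparison recursion.} For numbers $q_0,q_1,\ldots\ge0$ define
\[
F_0=0,\qquad F_{s+1}=\phi(\tilde X_sF_s+\sigma q_s\tilde Z_s),
\]
with independent $\tilde X_s\sim\mathrm P$ and standard normal $\tilde Z_s$. We write $F_s(q)$ to show the dependence on $q$. Then $F_s(\rho)$ has law $\T^s\delta_0$.

The variable $F_s(q)$ is positively homogeneous in $q$. It is also a nonnegative convex function of $(q_i\tilde Z_i)_{i<s}$. So, for $\iota\in\{1,2\}$, the moment $\E F_s(q)^\iota$ extends to an even convex function of each $q_i$, and is therefore nondecreasing in $q_i\ge0$. Setting all but one of the $q_i$ to zero gives the first inequality in
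\begin{equation}\label{eq:F}
c\max_{i<s}q_i\le\E F_s(q)\le\big(\E F_s(q)^4\big)^{1/4}\le C\max_{i<s}q_i,\qquad1\le s\le t+1.
\end{equation}
The last inequality follows from $F_s\le\sigma\sum_{i<s}q_i|\tilde Z_i|$. Below, $F_s(R)$ is evaluated at the realized norms $R_0,\dots,R_{s-1}$. Its probabilities and moments are taken over $\tilde X$ and $\tilde Z$ only.

\emph{Step 2: a lower bound on the ordinary coordinates.} Call a transition \eqref{eq:step} \emph{regular} if
\begin{itemize}
\item $\max_j|Z_j|\le N^{3/8}$ and $\sum_jZ_j^2\le4N$, and
\item the empirical distribution function of the $N$ new activations is uniformly within $N^{-1/8}$ of their conditional distribution function.
\end{itemize}
The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} bounds the probability of a uniform deviation larger than $d$ by $2e^{-2Nd^2}$. Together with Gaussian tail bounds, it shows that all $t+1$ transitions are regular except with probability $e^{-cN^{3/4}}$. Since $p\le1/2$ and $\omega_N=o(N^{3/4})$, the exceptional event contributes negligibly. Assume regularity from now on.

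Let $\nu_s$ be the empirical law of the $n$ numbers $\sqrt NH_i^s$. Given layer $s$, a new activation multiplied by $\sqrt N$ has the law of
\[
\phi\big(XU+\sigma\sqrt{R_s^2-U^2/N}\,Z\big),\qquad U\sim\nu_s.
\]
Centered Gaussians of variances $1$ and $1-d$ are within $Cd$ in total variation. Since $\E U^2/(NR_s^2)=1/n$, replacing the square root by $R_s$ changes the law above by at most $C/n$. For fixed $X$ and $Z$, the map $U\mapsto\phi(XU+\sigma R_sZ)$ is continuous and nondecreasing. Induction on $s$ now gives
\[
\nu_s((y,\infty))\ge P(F_s(R)>y)-2sN^{-1/8}\qquad\text{for all }y\in\R,\ s\le t+1.
\]
Put $\bar R_s=\max_{i<s}R_i$. Integrating up to $N^{1/20}\bar R_s$ and using \eqref{eq:F}, we obtain
\begin{equation}\label{eq:bulk}
\int\min\{y,N^{1/20}\bar R_s\}^\iota\,d\nu_s(y)\ge(1-o(1))\,\E F_s(R)^\iota,\qquad \iota\in\{1,2\},\quad1\le s\le t+1.
\end{equation}

\emph{Step 3: an upper bound on the largest coordinate.} Let $S_s=\max_iH_i^s$. One coordinate contributes only $o(\bar R_s^2)$ to the left side of \eqref{eq:bulk} with $\iota=2$. Separating the largest coordinate from the others gives
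\begin{equation}\label{eq:energy}
R_s^2\ge S_s^2+(1-o(1))\,\E F_s(R)^2.
\end{equation}
Because $M\le1$, regularity implies $S_{s+1}\le S_s+\sigma N^{-1/8}R_s$. Hence, for $s\le t$,
\[
S_s\ge\hat S:=\max\{S_t-t\sigma N^{-1/8}\bar R_{t+1},\,0\}.
\]
Starting from $R_0\ge\hat S$, we use \eqref{eq:energy} and Step 1 to get $R_s\ge(1-o(1))\rho_s\hat S$ for $s\le t$. It follows that $\E F_{t+1}(R)\ge(1-o(1))u_{t+1}\hat S$. Define
\[
S=u^{-1}\,\E F_{t+1}(R).
\]
By \eqref{eq:F} and $u_{t+1}>u$, for large $N$ we have
\begin{equation}\label{eq:S}
\bar R_{t+1}\le CS,\qquad S_t\le S.
\end{equation}
The number $S$ is determined by layers $0,\dots,t$, and \eqref{eq:S} uses only the first $t$ transitions.

\emph{Step 4: the cost of increasing the norm.} Condition on those transitions. In the next one put
\[
Y=S^{-2}\sum_{j=1}^N(H^t_{i_j})^2.
\]
By \eqref{eq:S}, $Y$ is a sum of independent variables in $[0,1]$ with $\E Y\le R_t^2/S^2\le C$. Therefore
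\begin{equation}\label{eq:mgf}
\E e^{\lambda Y}\le\exp(Ce^\lambda)=\exp(CN^{2/3})=e^{o(\omega_N)}.
\end{equation}
If this transition is also regular, then \eqref{eq:step} and \eqref{eq:S} give
\[
R_{t+1}\le1+MS\sqrt Y+2\sigma R_t\le D:=(1+o(1))\,MS\sqrt{Y+\sqrt N}.
\]
Note that $N^{1/20}\bar R_{t+1}=o(D)$. We apply \eqref{eq:p}, truncate at $N^{1/20}\bar R_{t+1}$, and use \eqref{eq:bulk} with $\iota=1$:
\[
\frac12-p(H^{t+1})\ge\int\E\Big[\Phi\Big(\frac{Xy}{\sigma D}\Big)-\frac12\Big]d\nu_{t+1}(y)\ge(1-o(1))\frac{\mu_1uS}{\sqrt{2\pi}\,\sigma D}.
\]
By \eqref{eq:opt}, it follows that
\[
\big(2p(H^{t+1})\big)^N\le\exp\Big(-\frac{(1-o(1))\Lambda(u)N}{\sqrt{Y+\sqrt N}}\Big)\le\exp\big(-(\alpha(u)-o(1))\omega_N+\lambda Y+\lambda\sqrt N\big).
\]
Take expectations and use \eqref{eq:mgf}.
\end{proof}

\begin{lemma}\label{lem:die}
For every $u>u_*$ and $B\ge1$ there is an integer $t$ with the following property. Uniformly over $H^0$ with $R_0\le B$, all preactivations of layer $t+2$ are at most $-N^{-2}$ with probability at least
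\[
2^{-N}\exp\big(-(\alpha(u)+o(1))\omega_N\big).
\]
\end{lemma}

\begin{proof}
Fix $\eps\in(0,M)$ such that
\begin{equation}\label{eq:eps}
\frac{u_*+2\eps}{M-\eps}<\frac uM.
\end{equation}

\emph{Step 1: relaxation to $\nu_*$.} Let $\nu_s^\circ$ be the empirical law of $\sqrt NH^s_1,\dots,\sqrt NH^s_N$, and put $w_s=\mathcal W_2(\nu_s^\circ,\nu_*)$. Let $\rho_*^2=1+\int y^2d\nu_*$. Since $R_s^2=1+\int y^2d\nu_s^\circ$, we have $|R_s-\rho_*|\le w_s$. Also $w_0$ is bounded in terms of $B$.

Suppose that $w_s$ is bounded. Call coordinate $i$ \emph{large} if $\sqrt NH_i^s>N^{1/5}$. The bias coordinate is large, and there are at most $R_s^2N^{3/5}$ large coordinates. Thus no neuron chooses a large coordinate with probability $e^{-O(N^{3/5})}$.

Condition on this event. The new activations, multiplied by $\sqrt N$, are independent with the common law $\pi_s$ of
\[
\phi\big(XU+\sigma\sqrt{R_s^2-U^2/N}\,Z\big),
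\]
where $U$ has law $\nu_s^\circ$ conditioned on $U\le N^{1/5}$. This conditioned law is within $w_s+o(1)$ of $\nu_*$. To see this, condition an optimal coupling of $\nu_s^\circ$ and $\nu_*$ on the same event. The event has probability $1-o(1)$, so the marginal $\nu_*$ moves by $o(1)$ in $\mathcal W_2$. Since $U^2/N=o(1)$, using the same $X$ and $Z$ as in $\T\nu_*=\nu_*$ gives
\begin{equation}\label{eq:pi}
\mathcal W_2(\pi_s,\nu_*)\le\sqrt\theta\,w_s+o(1).
\end{equation}

Couple the $N$ samples from $\pi_s$ optimally and independently with samples from $\nu_*$. The empirical law of the latter converges to $\nu_*$ in expected $\mathcal W_2$ distance. Hence the conditional mean of $w_{s+1}$ is at most $\sqrt\theta\,w_s+o(1)$. By Markov's inequality,
\[
w_{s+1}\le\theta^{1/4}w_s+o(1)
\]
with conditional probability at least $1-\theta^{1/4}$. Iterating, we find $t=t(B,\eps)$ such that $w_t\le\eps$ with probability at least $e^{-O(N^{3/5})}$.

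\emph{Step 2: $k$ neurons choose the bias.} Let $k$ be the minimizer in \eqref{eq:opt}, rounded up. For large $N$,
\[
\log k\le\lambda,\qquad k=o(\omega_N),\qquad k/N=o(k^{-1/2}).
\]
In the next transition, require that exactly $k$ neurons choose the bias, that each of them has $X_j\ge M-\eps$ and $Z_j\ge0$, and that no other neuron chooses a large coordinate. With $q=P(X\ge M-\eps)/2>0$, this has probability at least
\[
\binom Nk\Big(\frac qn\Big)^ke^{-O(N^{3/5})}\ge e^{-\lambda k-o(\omega_N)}.
\]
Let $\mathcal O$ be the set of the other $N-k$ neurons. By \eqref{eq:pi}, $\sqrt NH_i^{t+1}$ has conditional mean at most $u_*+\eps$ for $i\in\mathcal O$. By Markov's inequality, with conditional probability bounded away from zero,
\begin{equation}\label{eq:mean}
\frac1N\sum_{i\in\mathcal O}\sqrt NH_i^{t+1}\le u_*+2\eps.
\end{equation}

\emph{Step 3: death.} If a neuron of layer $t+2$ chooses $i\in\mathcal O$, its Gaussian term has standard deviation at least $\sigma(M-\eps)\sqrt{k/N}$. We use $\Phi(-z)\ge1/2-z/\sqrt{2\pi}$ for $z\ge0$, sum over $i\in\mathcal O$, and apply \eqref{eq:mean} and \eqref{eq:eps}. The preactivation of the neuron is at most $-N^{-2}$ with probability at least
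\[
\frac{N-k}{2n}-\frac{\mu_1(u_*+2\eps)+N^{-3/2}}{\sqrt{2\pi}\,\sigma(M-\eps)\sqrt k}\ge\frac12\Big(1-\frac{\Lambda(u)}{\sqrt k}\Big).
\]
The neurons are independent. The three steps together therefore have probability at least
\[
2^{-N}\exp\Big(-\lambda k-\frac{\Lambda(u)N}{\sqrt k}-o(\omega_N)\Big),
\]
and \eqref{eq:opt} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rai}]
Let $\alpha<c_*$, and choose $u\in(0,u_*)$ with $\alpha(u)>\alpha$. In \eqref{eq:union}, bound the first $t+1$ terms of the sum by $2^{-N}$ and the others by Lemma~\ref{lem:survive}. This gives
\[
P(\J_L)\le(t+2)2^{-N}+L\,2^{-N}e^{-(\alpha(u)-o(1))\omega_N}\longrightarrow0.
\]

Now let $\alpha>c_*$, and choose $u>u_*$ with $\alpha(u)<\alpha$. For RAI a direct computation gives $\E(V\cdot v)^2=\theta\|v\|^2/n$. The first layer has second moment $O(N)$ on $\D$, and $\phi$ is $1$-Lipschitz. Hence, for $x\in\D$ and $\ell<L$,
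\[
\E\|H^\ell(x_0)\|^2\le\frac1{1-\theta}+CN\theta^\ell,\qquad \E\|\N^\ell(x)-\N^\ell(x_0)\|^2\le CN\theta^\ell.
\]
By the second estimate and a union bound, with probability $1-o(1)$,
\begin{equation}\label{eq:sync}
\|\N^\ell(x)-\N^\ell(x_0)\|<N^{-2}\qquad\text{for all }x\in\D\text{ and }N\le\ell<L.
\end{equation}

Fix $B$ and take $t$ from Lemma~\ref{lem:die}. Divide the hidden layers after layer $N$ into $J\sim L/(t+2)$ consecutive blocks of length $t+2$. Call a block \emph{eligible} if the state of $x_0$ just before it has norm at most $B$. By the first estimate and Markov's inequality, at least $J/2$ blocks are eligible with probability at least $1-C/B^2$.

Given the past, an eligible block ends with all preactivations at $x_0$ at most $-N^{-2}$ with probability at least $q_N=2^{-N}e^{-(\alpha(u)+o(1))\omega_N}$. The probability that at least $J/2$ blocks are eligible and none ends in this way is at most $(1-q_N)^{J/2}$. This tends to zero because $Jq_N\to\infty$. Under \eqref{eq:sync}, such a block ends with a layer that vanishes on all of $\D$. Thus $\liminf_NP(\J_L)\ge1-C/B^2$, where $C$ does not depend on $B$. Let $B\to\infty$.

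The formula for $L_\delta(N)$ follows because $P(\J_L)$ is nondecreasing in $L$, by \eqref{eq:dead}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:minimax} and Corollary~\ref{cor:train}}\label{app:minimax}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
By the minimax theorem \cite{neumann},
\[
\val(-W^T)=-\max_{y\in\Delta}\min_{h\in\Delta}y^TWh=-\val(W).
\]
Adding $s$ to every entry of $W$ adds $s$ to its value. By Fubini's theorem, $\{\val=0\}$ has Lebesgue measure zero. Thus step 2 almost surely returns a safe matrix, and (i) follows by induction over the layers.

The map $W\mapsto-W^T$ preserves $Q_0$ and exchanges $\{\val>0\}$ with $\{\val<0\}$. Each set therefore has probability $1/2$, and
\[
dQ_*/dQ_0=2\cdot1_{\{\val>0\}}.
\]
If $Q$ is concentrated on safe matrices, testing on $\{\val>0\}$ gives $d_{\rm TV}(Q,Q_0)\ge1/2$, with equality for $Q_*$. Moreover $\mathrm{KL}(Q\|Q_0)=\mathrm{KL}(Q\|Q_*)+\log2$. This proves (iii).

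The layers are independent and have densities, so \eqref{eq:dead} applies. With (i) it gives the equality in (ii). A fixed nonzero input is mapped to zero by the first layer with probability $2^{-N}$. Finally, suppose that a convex combination of nonzero inputs $x_i$ vanishes. For a Gaussian row $w$, the numbers $w\cdot x_i$ are almost surely nonzero, and the same combination of them vanishes. One of them is therefore positive.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:train}]
The initial network equals $\bar y$, which is the best constant. Since $W^L=0$ and the hidden activations are continuous in the parameters, the loss is differentiable at the initial point. Its gradient in $W^L$ is a nonzero multiple of
\[
g=\sum_{i=1}^m(y_i-\bar y)\,h^{L-1}(x_i).
\]
By \eqref{eq:generic}, all the $x_i$ are nonzero. By Theorem~\ref{thm:minimax}, almost surely $h_j^{L-1}(x_i)>0$ for some $i$ and $j$. The hidden biases are zero, so there is a path of neurons from the first layer to neuron $j$ that is active at $x_i$.

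Fix an activation pattern on $\D$ that contains such a path. For this pattern, $g_j$ is a polynomial in the hidden weights. The path contributes the product of its edge weights times
\[
w\cdot\sum_{i\in S}(y_i-\bar y)x_i,
\]
where $w$ is the first-layer row of the path and $S\ne\emptyset$ indexes the inputs at which the path is active. Different paths contribute different monomials, so the polynomial is nonzero by \eqref{eq:generic}. There are finitely many patterns and the hidden weights have a joint density. Hence $g\ne0$ almost surely.

A sufficiently short gradient step now lowers the loss strictly. If the loss never increases afterwards, it stays below the loss of every constant by a fixed positive amount. The same holds for any limit of the network functions on $\D$.
\end{proof}

\end{document}
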